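\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Vol}{Vol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fr}{\mathcal{F}_{op}^{\,r}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\kb}[2]{|#1\rangle\langle#2|}
\newcommand{\pt}{\mathrm{pt}}
\newcommand{\inj}{\mathrm{inj}}
\newcommand{\re}{\mathrm{re}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

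\title{The optimal volume inequality for quantum Fisher information on extendible states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\rho$ be a state of a finite-dimensional bipartite system, let $X_1,\dots,X_N$ be observables each acting on one of the two parts, and let $f$ be a regular normalized symmetric operator monotone function. Assume that the covariance matrix is nonsingular, and let $r_i$ be the canonical correlations between the two groups of observables. We prove that, if $\rho$ is $k$-extendible with $k\ge2$, the volume inequality of Gibilisco, Imparato and Isola improves to
\[
\det\Big\{\frac{f(0)}2\langle i[\rho,X_h],i[\rho,X_j]\rangle_{\rho,f}\Big\}
\le \det\{\Cov_\rho(X_h,X_j)\}\,
\prod_i\frac{k^2(1-r_i^2)}{\big(k-1+\sqrt{1+k(k-2)r_i^2}\,\big)^2}.
\]
When the dimensions are unrestricted, the factor is optimal for every $k$, every $f$ and every covariance matrix. More generally, we determine the closure of the joint range of the two matrices. It is given by a linear matrix inequality that does not depend on $f$, and it yields optimal dimension-free bounds for the Fisher information and the $f$-correlation of local observables.

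By contrast, no dimension-free improvement is possible for states that have a positive partial transpose and a local hidden state model for all measurements. In large dimension such states come arbitrarily close to a private bit and to the Fisher information of a Bell state.

\smallskip
\noindent{\sl Mathematics Subject Classification.} Primary 81P40, 94A17; Secondary 62B10, 15A45.

\noindent{\sl Key words and phrases.} Generalized variance, quantum Fisher information, metric adjusted correlation, extendible states, private states, local hidden state models.
\end{abstract}

\section{Introduction}

Let $\rho$ be a density matrix, let $X_1,\dots,X_N$ be self-adjoint matrices, and let $\langle\cdot,\cdot\rangle_{\rho,f}$ be the quantum Fisher information of a regular operator monotone function $f$. Two Gram matrices are attached to these data:
\[
G:=\{\Cov_\rho(X_h,X_j)\},\qquad
Q:=\{\Corr^f_\rho(X_h,X_j)\}=\Big\{\frac{f(0)}2\langle i[\rho,X_h],i[\rho,X_j]\rangle_{\rho,f}\Big\}.
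\]
Gibilisco, Imparato and Isola \cite{GII} conjectured the volume inequality
\begin{equation}\label{vol}
\det Q\le\det G
\end{equation}
and proved it for three real matrices. The general case was settled by Andai \cite{And} and by the same authors \cite{GII2}; see also \cite{GHP}. Pure states give equality, so an improvement must use some information on $\rho$. For one observable, optimal improvements in terms of the extreme eigenvalues of $\rho$ have recently been found \cite{YMK,Kim}.

The last section of \cite{GII} suggests a different kind of information. Following \cite{LZ}, it compares a Bell state with a classical mixture of two product states. For a pair of local observables both states have covariance $1$, while the $f$-correlation is $1$ in the first and $0$ in the second. One may therefore ask how far (\ref{vol}) can be improved for local observables when the entanglement of $\rho$ is limited, and what a given value of the $f$-correlation proves about $\rho$.

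We answer these questions for the hierarchy of $k$-extendible states, which decreases to the set of separable states as $k\to\infty$ \cite{DPS}. Throughout, the dimensions are finite but arbitrary, and ``optimal'' refers to a supremum over all dimensions. Suppose that $\rho$ is $k$-extendible, $k\ge2$, and that each $X_h$ acts on one of the two parts. If $G>0$ and $r_i$ are the canonical correlations between the two groups, we prove that
\begin{equation}\label{ivol}
\det Q\le\det G\,\prod_i\theta_k(r_i)^2,\qquad
\theta_k(r):=\frac{k\sqrt{1-r^2}}{k-1+\sqrt{1+k(k-2)r^2}} .
\end{equation}
For one observable $A$ of the first part and one observable $B$ of the second, we prove that
\begin{align}
\Corr^f_\rho(A+B,A+B)&\le\Big(1+\frac1{k+\sqrt{2k}}\Big)^2(\Var_\rho A+\Var_\rho B),\label{ilen}\\
|\Corr^f_\rho(A,B)|&\le c_k\sqrt{\Var_\rho A\,\Var_\rho B},\qquad
c_k:=\max_{0\le u\le1}\frac{k\sqrt u\,(1-u)}{1+k(k-2)u}.\label{icor}
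\end{align}
All three inequalities are optimal for every $k$ and every $f$. Putting $k=1$ in (\ref{ivol}) gives back (\ref{vol}). The constants $c_k$ go from $c_2=4/(3\sqrt3)$ to the optimal separable value $1/2$. These bounds are consequences of Theorem \ref{range}, which describes the closure of the set of all possible pairs $(G,Q)$.

The separable end of the hierarchy is well studied. Tests of entanglement by the Wigner--Yanase and Fisher informations go back to Chen \cite{Chen} and to Pezz\`e and Smerzi \cite{PS}. The limit $k\to\infty$ of (\ref{ilen}) is the criterion of Gessner, Pezz\`e and Smerzi \cite{GPS}, and the limits of the other two bounds can be derived from convexity and the covariance matrix criterion \cite{GHGE}. The $f$-correlation of local observables was studied by Cianciaruso, Fr\'erot, Tufarelli and Adesso \cite{CFTA}, who showed that it vanishes on classical--quantum states.

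For finite $k$, the closest work we know is that of Lami, Khatri, Adesso and Wilde \cite{LKAW}. They treat canonical bosonic observables and obtain a matrix inequality that characterizes $k$-extendible Gaussian states. We use their form of the covariance matrix of an extension, but for arbitrary observables and with $Q$ in place of the commutator matrix. Note that a trace-norm de Finetti theorem cannot give (\ref{ilen}), because in large dimension a $k$-extendible state may be far from every separable state \cite{CKMR}.

The upper bounds have short proofs. The main work is the converse, where we build $k$-extendible states whose $f$-correlation is a prescribed classical conditional covariance, for all $f$ at once. The tools are secret sharing and the twisting of Horodecki, Horodecki, Horodecki and Oppenheim \cite{HHHO}.

One may next ask whether other restrictions on entanglement also improve (\ref{vol}). P\'al, T\'oth, Bene and V\'ertesi \cite{PTBV} showed that states with positive partial transpose (PPT) can approach twice the separable bound on the Fisher information, which is the largest possible value. For states with a local hidden variable model, T\'oth and V\'ertesi \cite{TV} found numerically a PPT example that exceeds the separable bound by about $0.2\%$. Fr\"owis et al.\ \cite{FFTGB} asked whether a large Fisher information forces Bell correlations, and Augusiak et al.\ \cite{ACPA} proved that every exact private state violates a Bell inequality. We show that states which are PPT and unsteerable in both directions, for all measurements, approximate every pair $0\le Q\le G$. Thus, for two parties of large dimension, neither a nearly maximal Fisher information nor a nearly perfect private bit implies nonlocality.

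Section \ref{prel} collects the definitions and a known upper bound. Section \ref{constr} contains the construction, which is used in Section \ref{joint} to find the joint range. Sections \ref{length}, \ref{area} and \ref{volume} treat the length, area and volume inequalities. Section \ref{local} is devoted to PPT states with a local model.

\section{Quantum Fisher information, $f$-correlation and extendible states}\label{prel}

Let $\Fr$ be the class of operator monotone functions $f:(0,\infty)\to(0,\infty)$ with $f(1)=1$, $f(t)=tf(1/t)$ and $f(0):=\lim_{t\to0}f(t)>0$. Put
\[
m_f(x,y):=yf(x/y),\qquad w_f(x,y):=\frac{f(0)(x-y)^2}{2m_f(x,y)} .
\]
The function $f$ is concave and $f(t)/t\to f(0)$ as $t\to\infty$, so $f(t)\ge f(0)(1+t)$. Hence
\begin{equation}\label{sld}
0\le w_f(x,y)\le\frac{(x-y)^2}{2(x+y)},
\end{equation}
with equality on the right for $f_{SLD}(t)=(1+t)/2$. The function $w_f$ is symmetric and homogeneous of degree one. It extends continuously to $[0,\infty)^2$, with $w_f(x,x)=0$ and $w_f(x,0)=x/2$.

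\begin{definition}
Let $\rho$ be a state with eigenvalues $\lambda_i$, and write the self-adjoint matrices $X,Y$ in an eigenbasis of $\rho$. Set
\begin{align*}
\Cov_\rho(X,Y)&:=\operatorname{Re}\Tr(\rho XY)-\Tr(\rho X)\Tr(\rho Y),\\
\Corr^f_\rho(X,Y)&:=\sum_{i,j}w_f(\lambda_i,\lambda_j)\operatorname{Re}(X_{ij}Y_{ji}),
\qquad I^f_\rho(X):=\Corr^f_\rho(X,X).
\end{align*}
\end{definition}

For faithful $\rho$ one has $\Corr^f_\rho(X,Y)=\frac{f(0)}2\langle i[\rho,X],i[\rho,Y]\rangle_{\rho,f}$, where $\langle\cdot,\cdot\rangle_{\rho,f}$ is the monotone metric of Petz \cite{Petz}. The definition is the continuous extension of this expression to all states. The quantity $I^f_\rho$ is Hansen's metric adjusted skew information \cite{Han}, and $4I^{f_{SLD}}_\rho$ is the Fisher information used in metrology. The following rules are immediate from the definition.

\begin{itemize}
\item[(a)] If $\rho$ is pure then $\Corr^f_\rho=\Cov_\rho$. If $[\rho,X]=0$ then $\Corr^f_\rho(X,Y)=0$.
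\item[(b)] If the unitary $U$ commutes with $X$ and $Y$, then $\Corr^f_{U\rho U^*}(X,Y)=\Corr^f_\rho(X,Y)$.
\item[(c)] $\Corr^f_{\rho\otimes\rho'}(X\otimes I+I\otimes X',Y\otimes I+I\otimes Y')=\Corr^f_\rho(X,Y)+\Corr^f_{\rho'}(X',Y')$, and the same holds for the covariance.
\item[(d)] If $\rho=\bigoplus_s\pi_s\rho_s$, $X=\bigoplus_sX_s$ and $Y=\bigoplus_sY_s$, then $\Corr^f_\rho(X,Y)=\sum_s\pi_s\Corr^f_{\rho_s}(X_s,Y_s)$.
\end{itemize}

The next bound is known; see \cite{EDZM,YFG} for the variational and conditional forms. We include the proof.

\begin{lemma}\label{cond}
Let $\omega$ be a state on a tensor product and let $\rho$ be its marginal on the first factor. For all self-adjoint $X$, $Y$ and all $f\in\Fr$,
\[
I^f_\rho(X)\le\Var_\omega(X\otimes I+I\otimes Y).
\]
\end{lemma}
\begin{proof}
By (\ref{sld}) we may take $f=f_{SLD}$. Put $J:=I^f_\rho(X)$, and define a self-adjoint matrix by $L_{hj}:=i\frac{\lambda_h-\lambda_j}{\lambda_h+\lambda_j}X_{hj}$, with $L_{hj}:=0$ if $\lambda_h=\lambda_j=0$. Then $\Tr(\rho L^2)=J$ and $\Tr(\rho[L,X])=2iJ$. Since $L\otimes I$ commutes with $I\otimes Y$, Robertson's inequality in the state $\omega$ gives $J^2\le J\,\Var_\omega(X\otimes I+I\otimes Y)$.
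\end{proof}

In particular $0\le Q\le G$ for every state.

\begin{definition}
A state $\rho$ on $\mathcal H\otimes\mathcal K$ is \emph{$k$-extendible} if it is the marginal of a state on $\mathcal H\otimes\mathcal K^{\otimes k}$ that is invariant under permutations of the copies of $\mathcal K$.
\end{definition}

Separable states are $k$-extendible for every $k$, and tensor products of $k$-extendible states are $k$-extendible.

From now on $N=p+q$ with $p,q\ge1$, and the observables are $A_1,\dots,A_p$ on $\mathcal H$ followed by $B_1,\dots,B_q$ on $\mathcal K$. We omit tensor factors equal to the identity and write
\[
G=\begin{pmatrix}G_A&C\\C^T&G_B\end{pmatrix}.
\]

\begin{definition}
Let $\mathcal R^f_k$ be the closure of the set of pairs $(G,Q)$ obtained from all finite-dimensional $\mathcal H,\mathcal K$, all $k$-extendible states and all local observables $A_1,\dots,A_p,B_1,\dots,B_q$.
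\end{definition}

Adding a little white noise preserves $k$-extendibility, so one gets the same set if only faithful states are allowed.

\section{Conditional covariances as $f$-correlations}\label{constr}

If $v$ is a random vector and $y$ is a random variable, we write $\Cov(v\,\|\,y)$ for the covariance matrix of $v-\E[v\,|\,y]$. This is the mean of the conditional covariance matrix of $v$ given $y$.

\begin{proposition}\label{real}
Let $k\ge2$ and let $x_0,\dots,x_k$ be random variables with finitely many values. Let $a\in\R^p$ be a function of $x_0$, and for $1\le j\le k$ let $b_j\in\R^q$ be a function of $x_j$, with $\E b_j$ independent of $j$. Put $v_j:=(a,b_j)$. There are a $k$-extendible state and local observables such that, for every $f\in\Fr$,
\[
G=\frac1k\sum_{j=1}^k\Cov(v_j),\qquad
Q=\frac1k\sum_{j=1}^k\Cov\big(v_j\,\|\,(x_i)_{i\notin\{0,j\}}\big).
\]
\end{proposition}
\begin{proof}
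We may assume that all the $x_i$ take values in $\mathbb Z_m$. Let $\pi$ be the law of $x=(x_0,\dots,x_k)$. Let $y_j(x)\in\mathbb Z_m^k$ be the vector $(x_1,\dots,x_k)$ with its $j$-th entry replaced by $0$. On $\ell^2(\mathbb Z_m^k)$ consider the shifts $\tau_y\ket s=\ket{s+y}$. The vectors
\[
\Phi_y:=m^{-k/2}\sum_{s}\ket{s+y}\otimes\ket s,\qquad y\in\mathbb Z_m^k,
\]
are orthonormal, and the partial trace of $\kb{\Phi_y}{\Phi_{y'}}$ over the second factor is $m^{-k}\tau_{y-y'}$.

Give party $i$, for $0\le i\le k$, a register $\ell^2(\mathbb Z_m)$ holding $x_i$. Give party $0$ further registers $S_1,\dots,S_k$, and give party $j\ge1$ a further register $T_j$, all copies of $\ell^2(\mathbb Z_m^k)$. Consider the unit vector
\[
\Psi:=\sum_x\sqrt{\pi(x)}\;\ket x\otimes\bigotimes_{j=1}^k(\Phi_{y_j(x)})_{S_jT_j}.
\]
Let $\rho_j$ be its marginal on parties $0$ and $j$. We compute $\rho_1$; the others are obtained in the same way.

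In the expansion of $\kb\Psi\Psi$, tracing out $x_2,\dots,x_k$ leaves only the terms $(x,x')$ with $y_1(x)=y_1(x')$. For such a term and $j\ge2$ one has $y_j(x)-y_j(x')=(x_1-x_1')e_1$, where $e_1=(1,0,\dots,0)$. Tracing out $T_j$ therefore leaves $m^{-k}\tau_{x_1e_1}\tau_{x_1'e_1}^*$ on $S_j$. It follows that
\[
\rho_1=U\Big(\sum_y\pi(y_1=y)\,\kb{\psi_y}{\psi_y}\otimes\kb{\Phi_y}{\Phi_y}_{S_1T_1}\otimes\iota\Big)U^*,
\]
where $\iota$ is the maximally mixed state of $S_2\cdots S_k$ and
\[
\psi_y:=\sum_{x_0,x_1}\sqrt{\pi(x_0,x_1\,|\,y_1=y)}\;\ket{x_0,x_1},\qquad
U:=\sum_{x_1}\kb{x_1}{x_1}\otimes\bigotimes_{j=2}^k(\tau_{x_1e_1})_{S_j}.
\]
Take as observables the operators of multiplication by the components of $a(x_0)$ and $b_1(x_1)$. Their law in $\rho_1$ is that of $v_1$. They commute with $U$ and with the mutually orthogonal projections $\kb{\Phi_y}{\Phi_y}$. By rules (b), (c), (d) and (a), their $f$-correlation matrix is the average of their covariance matrices in the states $\psi_y$. This average is $\Cov(v_1\,\|\,x_2,\dots,x_k)$.

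Finally, give party $j$ a flag $\ket j\in\C^k$ and average the global state over the permutations of the parties $1,\dots,k$. The result is a symmetric extension of $\rho:=\frac1k\sum_j\rho_j\otimes\kb jj$. Let the observables of the second part act as $b_j$ when the flag is $j$. Rule (d) gives the formula for $Q$, and the equality of the means gives the formula for $G$.
\end{proof}

\section{The joint range of covariance and $f$-correlation}\label{joint}

Fix $k\ge2$. For a real symmetric $q\times q$ matrix $D$ put
\[
M(G,D):=\begin{pmatrix}G_A&C&C\\ C^T&G_B&D\\ C^T&D&\dfrac{G_B+(k-2)D}{k-1}\end{pmatrix}.
\]
Regard $M(G,D)$ as the covariance form of three vectors $a,b,b'$, and introduce
\begin{equation}\label{change}
\bar b:=\frac{b+(k-1)b'}k,\qquad\delta:=b-\bar b,\qquad\text{so that}\qquad
b=\bar b+\delta,\quad b'=\bar b-\frac\delta{k-1}.
\end{equation}
With $\Delta:=G_B-D$, a direct computation shows that in the variables $(a,\bar b,\delta)$ the form becomes
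\begin{equation}\label{block}
\begin{pmatrix}G_A&C\\C^T&D+\Delta/k\end{pmatrix}\oplus\frac{k-1}k\,\Delta .
\end{equation}
When $M(G,D)\ge0$ we take $(a,b,b')$ to be centred Gaussian and set
\[
P(G,D):=\Cov\big((a,b)\,\|\,b'\big).
\]
Thus $\langle\xi,P\xi\rangle=\min_\zeta\langle(\xi,\zeta),M(\xi,\zeta)\rangle$. For $Q\ge0$, the inequality $M\ge Q\oplus0$ is therefore equivalent to the two conditions $M\ge0$ and $Q\le P$.

\begin{theorem}\label{range}
Let $k\ge2$ and $f\in\Fr$. A pair $(G,Q)$ of real symmetric $N\times N$ matrices belongs to $\mathcal R_k^f$ if and only if $Q\ge0$ and there is a real symmetric matrix $D$ such that
\begin{equation}\label{lmi}
M(G,D)\ge Q\oplus0 .
\end{equation}
In particular $\mathcal R^f_k$ does not depend on $f$.
\end{theorem}
\begin{proof}
\emph{Necessity.} Let $\omega$ be a symmetric extension of $\rho$, and let $B_h^{(j)}$ be $B_h$ acting on the $j$-th copy of $\mathcal K$. The matrix $D_{hl}:=\Cov_\omega(B_h^{(1)},B_l^{(2)})$ is symmetric by permutation invariance. Put $B_h':=\frac1{k-1}\sum_{j\ge2}B_h^{(j)}$. The covariance matrix of $(A,B^{(1)},B')$ in $\omega$ is $M(G,D)$. Apply Lemma \ref{cond} with $X$ a real combination of the $A_h$ and $B_h^{(1)}$, and $Y$ a real combination of the $B_h'$. This gives (\ref{lmi}). By (\ref{block}) one has $-G_B/(k-1)\le D\le G_B$, so the condition passes to limits.

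\emph{Sufficiency.} Assume (\ref{lmi}) and $Q\ge0$. We construct variables to which Proposition \ref{real} applies.

Let $(a,\bar b)$ be centred Gaussian, with covariance the first block of (\ref{block}). Let $\eta_1,\dots,\eta_k$ be centred Gaussian with covariance $\Delta$, independent of each other and of $(a,\bar b)$. Put
\[
b_j:=\bar b+\eta_j-\frac1k\sum_i\eta_i,\qquad b_j':=\frac1{k-1}\sum_{i\ne j}b_i,\qquad v_j:=(a,b_j).
\]
Then $\Cov(b_j)=G_B$ and $\Cov(b_i,b_j)=D$ for $i\neq j$, so $(v_j,b_j')$ has covariance $M(G,D)$. The differences $b_i-b_l$ with $i,l\ne j$ are uncorrelated with $(v_j,b'_j)$. Hence the residual $v_j-\E[v_j\,|\,(b_i)_{i\ne j}]$ is Gaussian with covariance $P=P(G,D)$, and it is independent of $(b_i)_{i\ne j}$.

Since $0\le Q\le P$, we can enlarge the probability space and write this residual as $z_j+z_j'$. Here $z_j$ and $z'_j$ are centred Gaussian with covariances $P-Q$ and $Q$, and $z_j$, $z_j'$, $(b_i)_{i\ne j}$ are independent. Then
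\[
\Cov\big(v_j\,\|\,(b_i)_{i\ne j},z_j\big)=Q\qquad(1\le j\le k).
\]

Next we discretize. Let $[t]_n$ be $2^{-n}\lfloor2^nt\rfloor$ truncated to the interval $[-n,n]$, applied to each coordinate. The $\sigma$-algebras generated by $([b_i]_n)_{i\ne j}$ and $[z_j]_n$ increase with $n$, and together they generate that of $(b_i)_{i\neq j}$ and $z_j$. Moreover $[v_j]_n\to v_j$ in $L^2$. By martingale convergence,
\begin{equation}\label{disc}
\Cov([v_j]_n)\to G,\qquad\Cov\big([v_j]_n\,\|\,([b_i]_n)_{i\ne j},[z_j]_n\big)\to Q .
\end{equation}

It remains to distribute $[z_j]_n$ so that it is known to the parties outside $\{0,j\}$, but not to those outside $\{0,l\}$ for $l\ne j$. Encode its finitely many values in a cyclic group. Choose shares $s_{ji}$, for $i\in\{1,\dots,k\}\setminus\{j\}$, uniformly subject to $\sum_is_{ji}=[z_j]_n$, with fresh randomness for each $j$. Put
\[
x_0:=[a]_n,\qquad x_i:=\big([b_i]_n,(s_{ji})_{j\ne i}\big)\quad(1\le i\le k).
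\]
The family $(x_i)_{i\notin\{0,j\}}$ contains all the shares of $[z_j]_n$, and these depend on the Gaussian variables only through $[z_j]_n$. For $l\ne j$ it misses the share $s_{lj}$, so the shares of $[z_l]_n$ that it contains are uniform and independent of everything else in the family and of the Gaussian variables. The conditional law of $[v_j]_n$ given this family is therefore the one that occurs in (\ref{disc}). The vectors $[v_j]_n$ all have the same law, so Proposition \ref{real} applies and $(G,Q)\in\mathcal R_k^f$.
\end{proof}

\begin{corollary}\label{exact}
If $(G,Q)\in\mathcal R^f_k$ and $G>0$, there are $k$-extendible states and local observables with covariance matrix exactly $G$ and $f$-correlation matrix arbitrarily close to $Q$.
\end{corollary}
\begin{proof}
Take attained pairs $(G_n,Q_n)\to(G,Q)$, and numbers $t_n\to1$ such that $G-t_n^2G_n\ge0$. Every positive semidefinite matrix is the covariance of a finitely valued random vector. Hence $(G-t_n^2G_n,0)$ is attained by a state and observables that are diagonal in a product basis. Multiply the original observables by $t_n$ and apply rule (c).
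\end{proof}

\section{The length inequality}\label{length}

In this section and the next $p=q=1$.

\begin{theorem}\label{len}
Let $k\ge2$, $f\in\Fr$ and $t:=1/(k+\sqrt{2k})$. For every $k$-extendible state $\rho$ and all local observables $A,B$,
\[
I^f_\rho(A+B)\le(1+t)^2\,(\Var_\rho A+\Var_\rho B).
\]
The constant is optimal for every $k$ and $f$.
\end{theorem}
\begin{proof}
Put $s:=1-(k-1)t>0$. The number $t$ solves $k(k-2)t^2-2kt+1=0$, which is the same as $1+s^2=(1+t)^2$. Take $D$ as in Theorem \ref{range}. By (\ref{change}),
\[
e:=a+b-(k-1)t\,b'=a+s\bar b+(1+t)\delta .
\]
By (\ref{block}), $\delta$ is uncorrelated with $a$ and $\bar b$. Hence (\ref{lmi}) and the Cauchy--Schwarz inequality give
\[
I^f_\rho(A+B)\le\Var e\le(1+s^2)(\Var a+\Var\bar b)+(1+t)^2\Var\delta=(1+t)^2(G_A+G_B).
\]

For optimality, choose $G$ and $D$ so that $\Var a=1$, $\bar b=sa$ and $\Var\delta=(k-1)(1+t)s$, and take $Q:=P(G,D)$. The second inequality above is then an equality. Moreover $e=(1+t)^2a+(1+t)\delta$ is uncorrelated with $b'=sa-\delta/(k-1)$. So $e$ is the residual of $a+b$ given $b'$, and the sum of the entries of $Q$ equals $\Var e$. By Theorem \ref{range}, $(G,Q)\in\mathcal R_k^f$.
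\end{proof}

\begin{remark}
For $k=2$ the constant is $25/16$. The maximum of $I^{f_{SLD}}_\rho(A+B)$ over separable states is the sum of the largest possible variances of $A$ and of $B$ \cite{TV}. Hence a $k$-extendible state can exceed this maximum by at most the factor $(1+t)^2\le(1+1/k)^2$, in any dimension.
\end{remark}

\section{The area inequality}\label{area}

We normalize the variances to $1$ and write $r$ for the covariance. Put $\kappa:=k(k-2)$, and replace $D$ by the parameter $u:=\Var\bar b=(1+(k-1)D)/k$. By (\ref{block}), $M\ge0$ if and only if $r^2\le u\le1$. One has $\Var b'=(1+\kappa u)/(k-1)^2>0$, and the Schur complement formula gives
\begin{equation}\label{P}
P=\frac1{1+\kappa u}\begin{pmatrix}1+\kappa u-(k-1)^2r^2&kr(1-u)\\kr(1-u)&k^2u(1-u)\end{pmatrix},
\qquad\det P=\frac{k^2(1-u)(u-r^2)}{1+\kappa u}.
\end{equation}
Let $\theta_k$ and $c_k$ be as in (\ref{ivol}) and (\ref{icor}).

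\begin{proposition}\label{two}
Let $k\ge2$, $f\in\Fr$ and $G=\left(\begin{smallmatrix}1&r\\r&1\end{smallmatrix}\right)$ with $|r|<1$. Then
\[
\max\{\det Q:(G,Q)\in\mathcal R^f_k\}=\theta_k(r)^2\det G .
\]
\end{proposition}
\begin{proof}
By Theorem \ref{range} we must maximize $\det P$ over $u\in[r^2,1]$. It vanishes at the endpoints. Write $u=r^2+\alpha(1-r^2)$ with $0<\alpha<1$, and put $s:=\sqrt{1+\kappa r^2}$. Then $1+\kappa u=\alpha(k-1)^2+(1-\alpha)s^2$, and so
\[
\frac{k^2(1-r^2)^2}{\det P}=\frac{(k-1)^2}{1-\alpha}+\frac{s^2}\alpha\ge(k-1+s)^2 .
\]
Equality holds for $\alpha=s/(k-1+s)$.
\end{proof}

\begin{theorem}\label{corr}
Let $k\ge2$ and $f\in\Fr$. For every $k$-extendible state $\rho$ and all local observables $A,B$,
\[
|\Corr^f_\rho(A,B)|\le c_k\sqrt{\Var_\rho A\,\Var_\rho B}.
\]
The constant is optimal for every $k$ and $f$. Moreover $\frac{k+1}{2k}\le c_k\le\frac k{2(k-1)}$.
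\end{theorem}
\begin{proof}
If a variance vanishes, so does the left side, because $0\le Q\le G$. We may therefore use the normalization above, and assume $Q_{12}\ge0$. Since $0\le Q\le P$, for every $\lambda>0$
\[
4Q_{12}\le\lambda Q_{11}+2Q_{12}+\lambda^{-1}Q_{22}\le\lambda P_{11}+2P_{12}+\lambda^{-1}P_{22}.
\]
Hence $2Q_{12}\le P_{12}+\sqrt{P_{11}P_{22}}$. Put $w:=(1-u)/(1+\kappa u)$, so that $1-w=(k-1)^2u/(1+\kappa u)$, and write $r=\alpha\sqrt u$ with $|\alpha|\le1$. By (\ref{P}),
\begin{equation}\label{al}
Q_{12}\le\frac{k\sqrt{uw}}2\Big(\alpha\sqrt w+\sqrt{1-\alpha^2(1-w)}\Big).
\end{equation}

Suppose $w\ge1/2$. The bracket is concave in $\alpha$, and its derivative at $\alpha=1$ is $(2w-1)/\sqrt w\ge0$. So it is largest at $\alpha=1$, and $Q_{12}\le k\sqrt u\,w\le c_k$.

Suppose $w<1/2$, that is, $u>u_0:=1/(\kappa+2)$. By the Cauchy--Schwarz inequality the bracket in (\ref{al}) is at most $(1-w)^{-1/2}$. Hence
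\[
Q_{12}\le\frac{k\sqrt{1-u}}{2(k-1)}\le\frac{k\sqrt{1-u_0}}{2(k-1)}=\frac{k\sqrt{u_0}}2=\frac{k\sqrt{u_0}\,(1-u_0)}{1+\kappa u_0}\le c_k .
\]

Conversely, the choice $r=\sqrt u$, $Q=P$ gives a pair in $\mathcal R_k^f$ with $Q_{12}=k\sqrt u\,w$, for any $u\in[0,1]$. This proves optimality. The lower estimate for $c_k$ is the value at $u=k^{-2}$. The upper estimate follows from $1+\kappa u=(1-u)+(k-1)^2u\ge2(k-1)\sqrt{u(1-u)}$.
\end{proof}

\begin{example}
The value $c_2=4/(3\sqrt3)$, which corresponds to $u=1/3$, is attained on $\C^3\otimes\C^2$. Let $A$ have eigenvectors $\ket2,\ket0,\ket{-2}$ and let $B$ have eigenvectors $\ket1,\ket{-1}$, labelled by their eigenvalues. Let $\rho$ be the marginal on the first two factors of
\[
\tfrac1{\sqrt6}\big(\ket{2,1,1}+\ket{-2,-1,-1}\big)+\tfrac1{\sqrt3}\big(\ket{0,1,-1}+\ket{0,-1,1}\big).
\]
It is a mixture of two pure states lying in different eigenspaces of $A-B$. Rules (d) and (a) give $\Corr^f_\rho(A,B)=8/9$ for every $f$, while $\Var_\rho A=4/3$ and $\Var_\rho B=1$.
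\end{example}

\begin{example}\label{sep}
Let $A=Z\otimes I$ and $B=I\otimes Z$ on two qubits, where $Z=\mathrm{diag}(1,-1)$. Let $\ket+:=(\ket0+\ket1)/\sqrt2$ and $\phi:=(\ket{00}+\ket{11})/\sqrt2$. Averaging the product state $\ket+\otimes\ket+$ over the local unitaries $e^{i\vartheta(A-B)}$ gives the separable state
\[
\rho=\tfrac12\kb\phi\phi+\tfrac14\big(\kb{01}{01}+\kb{10}{10}\big).
\]
Both variances are $1$, and $\Corr^f_\rho(A,B)=1/2$ for every $f$. Since $c_k\to1/2$, the exact threshold above which the normalized $f$-correlation proves entanglement is $1/2$. This lies halfway between the two values in the example of \cite{GII}.
\end{example}

\section{The main result: the sharp volume inequality}\label{volume}

Let $p$ and $q$ be arbitrary again. If $G>0$, the \emph{canonical correlations} $r_1,\dots,r_l\in[0,1)$, where $l=\min(p,q)$, are the singular values of $G_A^{-1/2}CG_B^{-1/2}$. We allow $k=\infty$, with the conventions that $\infty$-extendible means separable and
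\[
\theta_\infty(r):=\lim_k\theta_k(r)=\sqrt{\frac{1-r}{1+r}},\qquad c_\infty:=\frac12 .
\]

\begin{theorem}\label{main}
Let $2\le k\le\infty$ and $f\in\Fr$. For every $k$-extendible state and all local observables with $G>0$,
\[
\det Q\le\det G\,\prod_{i=1}^l\theta_k(r_i)^2 .
\]
For every $G>0$, the right side is the supremum of $\det Q$ over all finite-dimensional $k$-extendible states and local observables with covariance matrix $G$.
\end{theorem}
\begin{proof}
Invertible real linear changes of the $A_h$, and of the $B_h$, multiply $\det G$ and $\det Q$ by the same factor and preserve the $r_i$. We may thus assume that $G$ is the direct sum of the blocks $\left(\begin{smallmatrix}1&r_i\\r_i&1\end{smallmatrix}\right)$, for the pairs $(A_i,B_i)$, and of $N-2l$ blocks equal to $1$.

Let $k<\infty$. By Fischer's inequality, $\det Q$ is at most the product of the determinants of the corresponding diagonal blocks of $Q$. The blocks of size one are at most $1$, and those of size two are bounded by Proposition \ref{two}. This proves the inequality, and the case $k=\infty$ follows by passing to the limit.

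By rule (c), it suffices to prove optimality for each block and take the tensor product. A block of size one is realized by the pure state $\ket+$ and the observable $Z$. For a block of size two and $k<\infty$, use Proposition \ref{two} and Corollary \ref{exact}.

For $k=\infty$, take $\ket+\otimes\ket+$ with the two observables $\sqrt{1-r_i}\,Z$, and take $\frac12(\kb{00}{00}+\kb{11}{11})$ with the two observables $\sqrt{r_i}\,Z$. Combine them by rule (c). The resulting state is separable and has the required covariance. Its $f$-correlation matrix is $(1-r_i)I$, whose determinant is $(1-r_i^2)\theta_\infty(r_i)^2$.
\end{proof}

\begin{remark}
For $k\ge2$ one has $\theta_k(r)<1$ whenever $r>0$. So Theorem \ref{main} is strictly stronger than (\ref{vol}) exactly when $C\ne0$. For $k=2$ the factor is $\prod_i(1-r_i^2)=\det G/(\det G_A\det G_B)$, and the inequality reads
\[
\det Q\le\frac{(\det G)^2}{\det G_A\,\det G_B}.
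\]
\end{remark}

There is also a volume form of Theorem \ref{corr}. Write $\Vol^{\Cov}_\rho$ for the square root of the determinant of the covariance matrix.

\begin{corollary}
Let $2\le k\le\infty$, $f\in\Fr$ and $p=q$. For every $k$-extendible state and all local observables,
\[
\big|\det\{\Corr^f_\rho(A_h,B_j)\}\big|\le c_k^{\,p}\;\Vol^{\Cov}_\rho(A_1,\dots,A_p)\,\Vol^{\Cov}_\rho(B_1,\dots,B_p),
\]
and the constant is optimal.
\end{corollary}
\begin{proof}
If $G_A$ or $G_B$ is singular, both sides vanish. Otherwise we may assume $G_A=G_B=I$. Theorem \ref{corr}, applied to real combinations of the observables, shows that all the singular values of $\{\Corr^f_\rho(A_h,B_j)\}$ are at most $c_k$. For optimality, take tensor powers of nearly optimal states in Theorem \ref{corr}, or of the state in Example \ref{sep} if $k=\infty$.
\end{proof}

\section{Correlation, bound entanglement and locality}\label{local}

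\begin{definition}[see \cite{WJD}]
A self-adjoint operator $R$ on $\mathcal H\otimes\mathcal K$ is \emph{unsteerable from $\mathcal H$ to $\mathcal K$} if there is an integrable random positive semidefinite operator $\sigma$ on $\mathcal K$ with the following property. For every finite POVM $\{E_i\}$ on $\mathcal H$ there are random variables $\chi_i\ge0$, on the same probability space, such that
\[
\sum_i\chi_i=1,\qquad\Tr_{\mathcal H}\big((E_i\otimes I)R\big)=\E[\chi_i\sigma].
\]
Let $\mathcal L$ be the class of finite-dimensional states that are PPT and unsteerable in both directions.
\end{definition}

The unsteerable operators form a convex cone that contains the separable states. An unsteerable state has a local hidden variable model for all POVMs performed on a single copy.

\begin{theorem}\label{loc}
For all $p,q$ and every $f\in\Fr$, the closure of the set of pairs $(G,Q)$ obtained from states in $\mathcal L$ and local observables is $\{(G,Q):0\le Q\le G\}$.
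\end{theorem}

This is also the closure of the range over all states. In particular, on $\mathcal L$ the right side of (\ref{vol}) cannot be lowered to any smaller continuous function of $G$.

The proof needs two lemmas. Denote by $\|\cdot\|$ the operator norm, by $\|\cdot\|_2$ the Hilbert--Schmidt norm, and by $X^\pt$ the partial transpose on the second part. For an operator $X$ on a tensor product of two spaces put
\begin{align*}
\|X\|_\re&:=\sup\{|\Tr((Y\otimes Y')X)|:\|Y\|_2,\|Y'\|_2\le1\},\\
\|X\|_\inj&:=\sup\{|\langle\varphi\otimes\varphi',X(\psi\otimes\psi')\rangle|:\varphi,\varphi',\psi,\psi'\text{ unit vectors}\}.
\end{align*}
Both norms are symmetric in the two parts and invariant under $X\mapsto X^*$. The first is the operator norm of the realigned matrix, so it is multiplicative under tensor products.

The hidden state in the first lemma is a random vector with unitarily invariant law, as in the models of Werner \cite{Wer} and Barrett \cite{Bar}. The response functions are Gaussian likelihood ratios, corrected so that they sum exactly to one.

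\begin{lemma}\label{lhs}
For every $K\ge1$ there is $\delta>0$ with the following property. Let $\nu\ge1/\delta$, and let $X$ be a self-adjoint operator on $\C^\nu\otimes\C^\nu$ whose two partial traces vanish. If $\|X\|_\re\le K$ and $\|X\|_\inj\le\delta$, then $I+X$ is unsteerable in both directions.
\end{lemma}
\begin{proof}
By symmetry it is enough to treat one direction. We take $\delta\le1/12$. After refining the POVM, we may assume that $E_i=\nu\mu_i\kb{\psi_i}{\psi_i}$, with unit vectors $\psi_i$ and $\sum_i\mu_i=1$. Put $Y_i:=\Tr_1((\kb{\psi_i}{\psi_i}\otimes I)X)$. Then
\[
\Tr_1\big((E_i\otimes I)(I+X)\big)=\nu\mu_i(I+Y_i),\qquad
\|Y_i\|\le\delta,\qquad\|Y_i\|_2\le K,\qquad\sum_i\mu_iY_i=0 .
\]
Since $\|X\|_\re\le K$, the Gram matrix of the $\sqrt{\mu_i}\,Y_i$ is at most $K^2$ times the Gram matrix of the $\sqrt{\mu_i}\,\kb{\psi_i}{\psi_i}$. Comparing the traces of their squares, we get
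\begin{equation}\label{gram}
\sum_{i,j}\mu_i\mu_j(\Tr Y_iY_j)^2\le K^4\sum_{i,j}\mu_i\mu_j|\langle\psi_i,\psi_j\rangle|^4
\le K^4\sum_{i,j}\mu_i\mu_j|\langle\psi_i,\psi_j\rangle|^2=\frac{K^4}\nu\le K^4\delta .
\end{equation}

Let $g$ be a standard complex Gaussian vector in $\C^\nu$, so that $\E\,gg^*=I$, and put $\sigma:=\nu\,gg^*$. We must find $\chi_i\ge0$ with $\sum_i\chi_i=1$ and $\E[\chi_i\,gg^*]=\mu_i(I+Y_i)$. Let
\[
L_i:=\det(I+2Y_i)^{-1}\exp\big\langle g,\big(I-(I+2Y_i)^{-1}\big)g\big\rangle
\]
be the density, with respect to the law of $g$, of the complex Gaussian law with covariance $I+2Y_i$. Gaussian integration gives
\begin{gather*}
\E L_i=1,\qquad\E[L_i\,gg^*]=I+2Y_i,\qquad\E[L_iL_j]=\det(I-4Y_iY_j)^{-1},\\
\E L_i^4=\det(I+2Y_i)^{-3}\det(I-6Y_i)^{-1}\le e^{48K^2}.
\end{gather*}
The last estimate uses $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$. We have $\|4Y_iY_j\|\le1/2$ and $\|4Y_iY_j\|_2\le4K\delta$, so the power series of the logarithm gives
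\[
\log\E[L_iL_j]\le4|\Tr Y_iY_j|+16K^2\delta^2\le5K^2 .
\]
Put $S:=\sum_i\mu_iL_i$. By (\ref{gram}) and the inequality $e^x-1\le xe^x$,
\[
\E(S-1)^2\le e^{5K^2}\big(4K^2\sqrt\delta+16K^2\delta^2\big).
\]

Now define
\[
L_i':=\frac{L_i}{\max(S,1)}+\max(1-S,0)\ge0 .
\]
Then $\sum_i\mu_iL_i'=1$ and $|L_i-L_i'|\le(L_i+1)\min(|S-1|,1)$. By H\"older's inequality,
\[
\|L_i-L_i'\|_{L^2}\le(e^{12K^2}+1)\big(\E(S-1)^2\big)^{1/4}\le\frac1{18},
\]
provided that $\delta$ is small enough in terms of $K$ alone.

It remains to remove this error. Let $F$ be a real polynomial of degree at most two in the real coordinates of $g$. Gaussian hypercontractivity \cite[Chapter V]{Jan} gives $\|F\|_{L^4}\le3\|F\|_{L^2}$, whence $\|F\|_{L^2}\le9\|F\|_{L^1}$ by H\"older's inequality. Therefore $|\E[(L_i-L_i')F]|\le\frac12\|F\|_{L^1}$. By the Hahn--Banach theorem there are real random variables $h_i$ with
\[
|h_i|\le\tfrac12,\qquad\E[h_i\,gg^*]=\E[(L_i-L_i')\,gg^*].
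\]
Their average $h:=\sum_i\mu_ih_i$ satisfies $\E[h\,gg^*]=\E[(S-1)gg^*]=2\sum_i\mu_iY_i=0$. Set
\[
\chi_i:=\frac{\mu_i}2\,(L_i'+1+h_i-h).
\]
These variables are nonnegative and sum to $1$, and $\E[\chi_i\,gg^*]=\frac{\mu_i}2(I+2Y_i+I)=\mu_i(I+Y_i)$.
\end{proof}

The second lemma uses the comparison between Haar unitaries and Gaussian matrices due to Marcus and Pisier \cite{MP}.

\begin{lemma}\label{haar}
There is an absolute constant $C_0\ge1$ such that for every $d$ some unitary $V$ on $\C^d\otimes\C^d$ satisfies
\[
\mathcal N(V):=\|V^\pt\|+\|V\|_\re+\sqrt d\,\|V\|_\inj\le C_0 .
\]
\end{lemma}
\begin{proof}
Let $\Xi$ be a $d^2\times d^2$ matrix with independent standard complex Gaussian entries. Partial transposition and realignment only permute the entries, so the first two terms of $\mathcal N(\Xi)$ have expectation $O(d)$. The unit sphere of $\C^d$ has a $\frac18$-net with at most $17^{2d}$ points. Hence $\|\Xi\|_\inj$ is at most twice the largest modulus of $17^{8d}$ standard complex Gaussian variables, and its expectation is $O(\sqrt d)$. Thus $\E\,\mathcal N(\Xi)=O(d)$.

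In the polar decomposition $\Xi=V|\Xi|$, the unitary $V$ is independent of $|\Xi|$, and $\E|\Xi|=cI$ by unitary invariance. The expected normalized traces of $|\Xi|^2$ and $|\Xi|^4$ are $d^2$ and $2d^4$, so $c\ge d/\sqrt2$ by H\"older's inequality. Since $\mathcal N$ is a norm, Jensen's inequality gives $c\,\E\,\mathcal N(V)\le\E\,\mathcal N(\Xi)$.
\end{proof}

Let each party hold $\C^2\otimes\C^n$. We write the two qubits first, and denote by $Z_1,Z_2$ the observable $Z$ on each of them. For a unitary $W$ on $\C^n\otimes\C^n$ put
\[
X_W:=\kb{00}{11}\otimes W+\kb{11}{00}\otimes W^*,\qquad
\gamma_W:=\frac{(\kb{00}{00}+\kb{11}{11})\otimes I+X_W}{2n^2}.
\]
The state $\gamma_W$ is a private bit \cite{HHHO}. The unitary $W_m$ below, and the noise that makes the state PPT, are taken from \cite{HPHH}; see also \cite{PTBV}. The additional factor $V$ is what allows us to apply Lemma \ref{lhs}.

\begin{proposition}\label{pbit}
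For every $\varepsilon\in(0,1)$ there are $n$, $W$ and a state $\rho_\varepsilon\in\mathcal L$ with $\|\rho_\varepsilon-\gamma_W\|_1\le6\varepsilon$, in which $Z_1$ and $Z_2$ have mean zero. For every $f\in\Fr$, all the entries of the matrices $G$ and $Q$ of $(Z_1,Z_2)$ tend to $1$ as $\varepsilon\to0$.
\end{proposition}
\begin{proof}
Fix an integer $m\ge(C_0/\varepsilon)^2$. On $\C^m\otimes\C^m$ consider the unitary and the projection
\[
W_m:=\sum_{h,j}e^{2\pi ihj/m}\kb{hj}{jh},\qquad\Pi_m:=\sum_j\kb{jj}{jj}.
\]
The realignment of $W_m$ is unitary, so $\|W_m\|_\re=1$. The operator $W_m^\pt=\sum_{h,j}e^{2\pi ihj/m}\kb{hh}{jj}$ has norm $\sqrt m$ and satisfies $\Pi_mW_m^\pt\Pi_m=W_m^\pt$.

Take $V$ from Lemma \ref{haar}, with $d$ to be chosen. Put $n:=md$, $W:=W_m\otimes V$, $\Pi:=\Pi_m\otimes I$ and $\beta:=C_0\sqrt m$. Since $W_m$ has $m^2$ nonzero entries, all of modulus one, we get
\[
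\|W\|_\re\le C_0,\qquad\|W\|_\inj\le\frac{C_0m^2}{\sqrt d},\qquad\|W^\pt\|\le\beta,\qquad\Pi W^\pt\Pi=W^\pt .
\]
Also $\beta\Tr\Pi=C_0n^2/\sqrt m\le\varepsilon n^2$. Define
\[
R:=2n^2\gamma_W+\varepsilon I+\beta\,(\kb{01}{01}+\kb{10}{10})\otimes\Pi,\qquad\rho_\varepsilon:=R/\Tr R .
\]
Then $2n^2\le\Tr R\le(2+6\varepsilon)n^2$. So $\rho_\varepsilon\ge(1-3\varepsilon)\gamma_W$, which gives the bound on the distance.

The operator $R-X_W$ is nonnegative and diagonal in a product basis, and $X_W^\pt=\kb{01}{10}\otimes W^\pt+\kb{10}{01}\otimes(W^\pt)^*$. Since
\[
\begin{pmatrix}\beta\Pi&W^\pt\\(W^\pt)^*&\beta\Pi\end{pmatrix}\ge0,
\]
the state is PPT.

Next, $R$ is the sum of $\varepsilon(I+X_W/\varepsilon)$ and of a nonnegative operator that is diagonal in a product basis. Both partial traces of $X_W$ vanish, and
\[
\|X_W/\varepsilon\|_\re\le2C_0/\varepsilon,\qquad\|X_W/\varepsilon\|_\inj\le\frac{2C_0m^2}{\varepsilon\sqrt d}.
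\]
Apply Lemma \ref{lhs} with $K=2C_0/\varepsilon$ and $\nu=2n$. For $d$ large it shows that $\rho_\varepsilon$ is unsteerable in both directions.

Finally, $Z_1$ and $Z_2$ have mean $0$ and variance $1$, and their covariance is $2(n^2-\beta\Tr\Pi)/\Tr R$, which tends to $1$. On the subspace where $Z_1=-Z_2$, the operator $R$ commutes with both observables. On the subspace where $Z_1=Z_2$, it has the eigenvalues $2+\varepsilon$ and $\varepsilon$, each of multiplicity $n^2$, and $Z_1$ exchanges the two eigenspaces. Hence every entry of $Q$ equals $2n^2w_f(2+\varepsilon,\varepsilon)/\Tr R$, and this tends to $w_f(2,0)=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{loc}]
We already know that $0\le Q\le G$ is necessary. Conversely, write
\[
Q=\sum_{s=1}^N\xi_s\xi_s^T,\qquad G-Q=\sum_{s=N+1}^{2N}\xi_s\xi_s^T,\qquad\xi_s\in\R^N .
\]
For $s\le N$ let $\rho^{(s)}:=\rho_\varepsilon$. For $s>N$ let $\rho^{(s)}:=\frac12(\kb{00}{00}+\kb{11}{11})\otimes I/n^2$. Give both parties a classical copy of $s$, and put
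\[
\rho:=\frac1{2N}\sum_s\rho^{(s)}\otimes\kb ss\otimes\kb ss .
\]
This state is PPT. It is unsteerable in both directions, because a POVM restricts to a POVM for each value of $s$. On the block $s$, let $A_h$ act as $\sqrt{2N}\,(\xi_s)_hZ_1$ and let $B_j$ act as $\sqrt{2N}\,(\xi_s)_{p+j}Z_2$. All the means vanish on each block. By rule (d) and Proposition \ref{pbit}, the covariance and $f$-correlation matrices tend to $G$ and $Q$ as $\varepsilon\to0$.
\end{proof}

\begin{remark}
In Proposition \ref{pbit} one has $\Corr^f_{\rho_\varepsilon}(Z_1,Z_2)\to1$ and $I^f_{\rho_\varepsilon}(Z_1+Z_2)\to4$. These are the values of a Bell state, and they are twice the largest separable values. Thus, in unrestricted dimension, a normalized $f$-correlation above $c_k$ rules out $k$-extendibility, while no value in $[0,1)$ rules out a positive partial transpose or a local model.
\end{remark}

\end{document}
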